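\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\MC}{\ensuremath{\textsc{MC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{\Large\bf Model Checking Positive Equality-free FO:\\ Finitely Bounded Homogeneous Structures\\ that are NIP, Random or Binary Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
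Evaluating positive equality-free first-order sentences on a fixed finite structure is known to be in \Logspace, \NP-complete, \coNP-complete or \Pspace-complete. We extend this tetrachotomy to every structure of finite relational signature that is interpretable in a finitely bounded homogeneous structure $A$, provided that $A$ is 1.) NIP, 2.) random, meaning the Fra\"iss\'e limit of a parametric class, or 3.) binary with free amalgamation. This includes the finite case and the previously classified infinite cases, namely the first-order reducts of $(\Q;<)$ and the first-order expansions of the random graph. It also covers all structures of finite relational signature interpretable in $(\Q;<)$, in a random hypergraph, or in any countable homogeneous undirected graph or tournament.
\end{abstract}

\section{Introduction}

Fix a structure $B$ and a fragment of first-order logic, and ask whether an input sentence of the fragment is true on $B$. With $\exists$ and $\wedge$ alone this is the constraint satisfaction problem of $B$, and adding $\forall$ gives its quantified version. Adding $\vee$ as well gives the \emph{model checking problem for positive equality-free logic}, which we denote $\MC(B)$. For infinite $B$, the usual setting for such questions is that $B$ can be defined from a finitely bounded homogeneous structure. Classifications there tend to be obtained for a few base structures at a time (see, e.g., \cite{BMPP} for constraint satisfaction over the homogeneous graphs).

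Martin \cite{Martin} classified $\MC(B)$ for boolean structures and for digraphs on three vertices, where he found a tetrachotomy between \Logspace, \NP-complete, \coNP-complete and \Pspace-complete. Madelaine and Martin extended this to structures of size three \cite{MM1} and then to all finite structures \cite{MM2}. The work closest to ours is by Bodirsky, Kozik, Madelaine, Martin and Wrona \cite{BKMMW}. They separate the four cases according to whether $\wedge$ and $\vee$ \emph{break} on $B$, and show that the hardness results and the \Logspace\ algorithm apply to infinite structures too. What does not carry over is membership of \NP\ and \coNP. They prove it for first-order reducts of $(\Q;=)$ and $(\Q;<)$, and for those first-order reducts of the random graph that retain the edge relation. In each case they exhibit an optimal move for the universal player, such as always choosing a new element.

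In this paper we prove the tetrachotomy for all $B$ interpretable in a finitely bounded homogeneous structure $A$ of one of three kinds. Firstly, in Section~\ref{sec:nip}, $A$ may be any such structure without the independence property (NIP). This alone contains the finite, equality and temporal classifications, and it needs no list of the structures concerned or of their reducts. Secondly, in Section~\ref{sec:random}, $A$ may be a random structure of any arity. This removes the assumption on the edge relation in \cite{BKMMW}. Thirdly, in Section~\ref{sec:free}, $A$ may be binary with free amalgamation, as the Henson graphs are. Together these results settle all countable homogeneous undirected graphs and tournaments (Corollary~\ref{cor:graphs}).

The three proofs share a first step, given in Section~\ref{sec:plans}. If $\vee$ does not break, then the universal player can play optimally by taking sufficiently late terms of a single indiscernible sequence. We have no effective description of how this sequence lies in $A$. The work in each case is to move the other player's choices, by automorphisms, to places where their relation to the sequence can be certified in polynomial time.

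\section{Preliminaries}

All structures are countable and have finite relational signatures. We identify a tuple with its set of entries when convenient. Inputs to $\MC(B)$ are taken in prenex form $P\theta$, where $P$ is a quantifier prefix and $\theta$ is a \emph{matrix}, i.e.\ a formula built from relational atoms by $\wedge$ and $\vee$. We view evaluation as the usual game between Universal (he) and Existential (she).

A structure $A$ is \emph{homogeneous} if every isomorphism between finite substructures extends to an automorphism. It is \emph{finitely bounded} if there are finitely many finite structures, the \emph{bounds}, such that a finite structure embeds in $A$ iff no bound embeds in it. For $A$ with both properties, fix $r\geq 2$ at least as large as every arity and the size of every bound. The \emph{type} $\tp(\bar a)$ of a tuple records which atomic formulas, including equalities, it satisfies. Its type \emph{over} a finite set $C$ allows parameters from $C$. We constantly use two immediate facts.
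\begin{itemize}
\item[(H1)] Two tuples have the same type over $C$ iff an automorphism fixing $C$ pointwise takes one to the other.
\item[(H2)] The type of an $n$-tuple has size polynomial in $n$. Whether a purported type is realised in $A$ can be tested in polynomial time, by checking the equalities for consistency and looking for bounds.
\end{itemize}

We call $B$ \emph{interpretable} in $A$ if there are a non-empty $D\subseteq A^d$ and a surjection $D\to B$ such that $D$ and the preimages of the relations of $B$ are first-order definable in $A$ without parameters. (The usual requirement that the kernel be definable will not be needed.) \emph{First-order reducts} are the case of the identity map on $A$. The structure formed by the preimages satisfies the same equality-free sentences as $B$, so we always assume that $B$ has domain $D$.

Following \cite{BKMMW}, say that $\wedge$ \emph{breaks} on $B$ if, for some prefix and matrices, $P\alpha_0$ and $P\alpha_1$ are true on $B$ but $P(\alpha_0\wedge\alpha_1)$ is false. Say that $\vee$ \emph{breaks} if some $Q\beta_0$ and $Q\beta_1$ are false but $Q(\beta_0\vee\beta_1)$ is true. We say that $B$ \emph{satisfies the tetrachotomy} if the complexity of $\MC(B)$ is as follows.
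\[
\begin{array}{l|ll}
 & \vee\mbox{ does not break} & \vee\mbox{ breaks}\\ \hline
\wedge\mbox{ does not break} & \mbox{in \Logspace} & \mbox{\coNP-complete}\\
\wedge\mbox{ breaks} & \mbox{\NP-complete} & \mbox{\Pspace-complete}
\end{array}
\]
Hardness is under logspace many-one reductions. The next proposition is essentially from \cite{BKMMW}, and we include a short proof.

\begin{proposition}\label{prop:known}
Let $B$ be a structure.
\begin{itemize}
\item[$(i)$] If neither connective breaks, then $\MC(B)$ is in \Logspace.
\item[$(ii)$] $\MC(B)$ is \NP-hard if $\wedge$ breaks, \coNP-hard if $\vee$ breaks, and \Pspace-hard if both break.
\item[$(iii)$] If $B$ is interpretable in a finitely bounded homogeneous structure, then $\MC(B)$ is in \Pspace.
\end{itemize}
\end{proposition}
\begin{proof}
$(i)$. The prefix $P$ distributes over both connectives, so we may replace each atom $\alpha$ of the matrix by the truth value of $P\alpha$. Up to renaming and vacuous quantifiers there are finitely many sentences $P\alpha$. The resulting boolean sentence can be evaluated in \Logspace\ \cite{Lynch}.

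$(ii)$. Take witnesses of breaking as above. Inspection of the six monotone boolean functions $f$ of two arguments shows that $Pf(\alpha_0,\alpha_1)$ has truth value $f(1,0)\vee f(0,1)$, and that $Qf(\beta_0,\beta_1)$ has truth value $f(1,0)\wedge f(0,1)$. Consider a prenex quantified boolean formula in negation normal form. Replace each quantifier $\exists p$ by a fresh copy of $P$, and the literals $\neg p,p$ by the corresponding copies of $\alpha_0,\alpha_1$. Treat each $\forall p$ likewise, with $Q,\beta_0,\beta_1$. The two identities, applied from the innermost quantifier outwards, show that the truth value is unchanged. Purely existential, purely universal and arbitrary inputs give the three claims.

$(iii)$. By (H1) and (H2), an alternating polynomial-time machine can play the game while storing only the type of the moves made.
\end{proof}

\section{Plans for Universal}\label{sec:plans}

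Let $B$, with domain $D\subseteq A^d$, be interpretable in a finitely bounded homogeneous structure $A$. Until Proposition~\ref{prop:plan} we work under the assumption
\begin{itemize}
\item[$(\dag)$] that $\vee$ does not break on $B$.
\end{itemize}
By adding vacuous quantifiers, we may give every input a prefix of the form $P_n:=\forall u_1\exists v_1\ldots\forall u_n\exists v_n$. A \emph{play} is a tuple $(a_1,b_1,\ldots,a_n,b_n)$ of elements of $D$. It is \emph{safe} if $B\models P_n\theta$ for every matrix $\theta$ that it satisfies. Safety depends only on the type of the play, and passes to initial segments. A sequence is \emph{indiscernible over $C$} if any two of its finite increasing subsequences of equal length have the same type over $C$.

\begin{lemma}\label{lem:sequence}
There are a sequence $x_1,x_2,\ldots$ in $D$ and a monotone function $\lambda$ from finite subsets of $A$ to $\mathbb N$, with $\lambda(\emptyset)=0$, such that:
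\begin{itemize}
\item[{\rm(X1)}] for each finite $C$, the sequence $(x_i)_{i>\lambda(C)}$ is indiscernible over $C$;
\item[{\rm(X2)}] a play $(x_{i_1},y_1,\ldots,x_{i_n},y_n)$ is safe whenever $i_1<\cdots<i_n$ and $i_{k+1}>\lambda(y_k)$ for all $k<n$.
\end{itemize}
\end{lemma}
\begin{proof}
Up to equivalence there are finitely many matrices in the variables of $P_n$. Let $\theta_n$ be the disjunction of those $\theta$ for which $P_n\theta$ is false (an empty disjunction being false). By $(\dag)$, $P_n\theta_n$ is false. A winning strategy for Universal on this sentence forces the $n$-round play to be safe.

Call a play \emph{secure} if, for every $m\geq0$, Universal can force it to be safe after $m$ further rounds. The empty play is secure. Given a secure play $\pi$, choose for each $m\geq 1$ the first move of such a strategy. Infinitely many of these moves have the same type over $\pi$. By (H1) a single move $a$ works for infinitely many $m$, and hence for all $m$. So $(\pi,a,b)$ is secure for every $b\in D$. Letting Existential run through an enumeration $b_1,b_2,\ldots$ of $D$, possibly with repetitions, we get an infinite play $(a_1,b_1,a_2,b_2,\ldots)$ whose finite initial segments are safe.

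We claim that $(a_{i_1},b_{j_1},\ldots,a_{i_n},b_{j_n})$ is safe if $i_1<\cdots<i_n$ and $j_k<i_{k+1}$ for $k<n$. If it satisfies $\theta$, then $P_N\theta(u_{i_1},v_{j_1},\ldots,u_{i_n},v_{j_n})$ is true for large $N$. Existential can use a winning strategy for this sentence to win $P_n\theta$. She feeds it Universal's $k$th move as $u_{i_k}$, gives the other universal variables a fixed value, and answers with the value of $v_{j_k}$. That value does not depend on $u_{i_{k+1}},\ldots,u_{i_n}$, so it is available in time. This proves the claim.

Let $\emptyset=C_1\subseteq C_2\subseteq\cdots$ be finite sets with union $A$. Ramsey's theorem, applied to the types of increasing $r$-tuples of terms, gives infinite sets $I_1\supseteq I_2\supseteq\cdots$ with $(a_i)_{i\in I_m}$ indiscernible over $C_m$. Choose $n_1<n_2<\cdots$ with $n_m\in I_m$, and put $x_m:=a_{n_m}$. Let $\lambda(C)$ be the least $m$ such that $C\subseteq C_{m+1}$ and $D\cap C^d\subseteq\{b_1,\ldots,b_m\}$. Then (X1) holds by construction, and (X2) follows from the claim since $n_m\geq m$.
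\end{proof}

Fix such a sequence. By indiscernibility, an element that occurs in two terms occurs in all of them, always in the same coordinates. Let $K$ be the finite set of these elements, and let $z_i$ list the other entries of $x_i$ in order, without repetition. The $z_i$ are pairwise disjoint tuples of a common length $s\geq0$, and they form an indiscernible sequence over $K$. \emph{From now on all types are taken over $K$.} Call $z_i$ \emph{late} for $C$ if $i>\lambda(C\cup K)$. By (X1), a term that is late for $C$ is disjoint from $C$.

A \emph{list} is a finite sequence of pairwise disjoint \emph{items}, all disjoint from $K$. An item is either \emph{plain}, in which case it is one element of $A$, or \emph{marked}, in which case it is a tuple of the same type as $z_1$. The type of a list also records the kind of each item. A marked item $z$ determines an element $x(z)\in D$, assembled from $K$ and $z$ as $x_1$ is from $K$ and $z_1$. A list is a \emph{history} if its marked items are terms $z_i$ with increasing indices, each late for the items before it. Subsequences of histories are histories.

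A \emph{plan} is a set $\N$ of types of lists, containing that of the empty list, such that:
\begin{itemize}
\item[(N1)] every member of $\N$ is the type of a history;
\item[(N2)] if $\tp(h)\in\N$, then $\tp(h,z)\in\N$ for some marked item $z$;
\item[(N3)] if $\tp(h)\in\N$, then $\tp(h,a)\in\N$ for every plain item $a\notin K\cup h$.
\end{itemize}
By (H1), it is enough to check (N2) and (N3) for one list $h$ of each type.

\begin{proposition}\label{prop:plan}
Let $A$ be finitely bounded and homogeneous. Suppose that, whenever $B$ is interpretable in $A$ and satisfies $(\dag)$, there is a plan that belongs to \NP. Then every structure interpretable in $A$ satisfies the tetrachotomy.
\end{proposition}
\begin{proof}
Suppose first that $B$ satisfies $(\dag)$, and let $\N$ be a plan in \NP. On input $P_n\theta$, guess and verify a member of $\N$ that describes $n$ marked items $w_1,\ldots,w_n$, each followed by at most $d$ plain items. For each $k$, guess a $d$-tuple $y_k$ whose entries come from $K$ and the items before $w_{k+1}$ (any items, if $k=n$). Accept if the guessed type implies that all $y_k$ lie in $D$ and that $(x(w_1),y_1,\ldots,x(w_n),y_n)$ satisfies $\theta$.

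If we accept, then by (N1) we may take the list to be a history. The play is then safe by (X2), so $B\models P_n\theta$. Conversely, suppose Existential has a winning strategy. Let Universal maintain a list with type in $\N$. In each round he appends a marked item $w$ by (N2) and plays $x(w)$. He then appends the new entries of her reply as plain items, by (N3). She wins, so the final list yields an accepting computation. Hence $\MC(B)$ is in \NP.

Now let $B$ be any structure interpretable in $A$, and let $\overline B$ have the complementary relations. It too is interpretable in $A$. If $\varphi^*$ comes from $\varphi$ by exchanging $\forall$ with $\exists$ and $\wedge$ with $\vee$, then $B\models\varphi$ iff $\overline B\not\models\varphi^*$. So if $\wedge$ does not break on $B$, then $\overline B$ satisfies $(\dag)$ and $\MC(B)$ is in \coNP. Proposition~\ref{prop:known} supplies the rest of the table.
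\end{proof}

In the next three sections we construct plans, keeping the notation above.

\section{NIP Structures}\label{sec:nip}

A formula $\varphi(\bar u;\bar w)$ \emph{shatters} tuples $\bar b_1,\ldots,\bar b_k$ if every $I\subseteq\{1,\ldots,k\}$ has the form $\{i: A\models\varphi(\bar c;\bar b_i)\}$ for some $\bar c$. The structure $A$ is \emph{NIP} if each formula shatters only boundedly many tuples. For homogeneous $A$ it suffices to check atomic formulas, under every division of their variables (see \cite{Simon}), and only these are used below.

\begin{theorem}[Tetrachotomy, NIP case]\label{thm:nip}
Let $A$ be finitely bounded, homogeneous and NIP. Then every structure interpretable in $A$ satisfies the tetrachotomy.
\end{theorem}
\noindent This will be a consequence of Propositions~\ref{prop:plan} and~\ref{prop:nip}.

\begin{examples}
We may take for $A$ a finite structure with a unary relation for each element, so all finite $B$ are covered. We may take $(\Q;<)$, so $B$ may consist of the rational intervals with any finitely many relations definable from Allen's. Other choices are the generic structure with $k$ linear orders and the homogeneous binary branching $C$-relation that underlies phylogeny constraints.
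\end{examples}

\begin{lemma}\label{lem:enumerate}
Fix $\ell$. Given the type of a finite set $C\subseteq A$, one can list the types of $\ell$-tuples over $C$ in polynomial time.
\end{lemma}
\begin{proof}
The Sauer--Shelah lemma (see \cite{Simon}) says that a family of subsets of an $N$-set which shatters no $k$-set has at most $(N+1)^k$ members. Applied to each atomic formula, it shows that the number of types of $\ell$-tuples over any subset of $C$ is bounded by a fixed polynomial in $|C|$.

Write $C=\{c_1,\ldots,c_m\}$ and $C_j=\{c_1,\ldots,c_j\}$. For $j=0,\ldots,m$ in turn, we list the types over $C_j\cup U$ for every $U\subseteq C$ with $|U|\leq r$. For $j=0$ each $U$ has boundedly many candidates, which we test by (H2). To pass to $j+1$, put $V:=U\cup\{c_{j+1}\}$. We need the types over $C_j\cup V$, and we have them already if $|V|\leq r$. Otherwise $|V|=r+1$, and every atomic formula omits some element of $V$. A type over $C_j\cup V$ is then the union of its restrictions to the $r+1$ sets $C_j\cup(V\setminus\{c\})$, for $c\in V$. The types over these sets have been listed. We form the polynomially many possible unions and keep those that are realised.
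\end{proof}

A \emph{block} is a sequence of $r$ tuples of length $s$. The \emph{state} of a list $h$ is
\[ \Phi(h):=\tp(h,z_{i_1},\ldots,z_{i_r}), \]
where $i_1<\cdots<i_r$ and the terms are late for $h$. It is well defined by (X1). An \emph{$h$-run} is a sequence of at least $r$ tuples of length $s$ that has the same type over $h$ as an increasing sequence of terms late for $h$. Equivalently, $\tp(h,W)=\Phi(h)$ for every subsequence $W$ of length $r$.

A \emph{chain} over $h$ is a tuple $(a;W_1,\ldots,W_m)$, with $m\geq1$ and $a\notin K\cup h$, in which the blocks $W_j$ concatenate to an $h$-run and
\[ \tp(h,a,W_j)\neq\tp(h,a,W_{j+1})\qquad\mbox{for all }j<m. \]
It is \emph{maximal} if no further block can be appended to give a chain. Maximising alternation is a standard way of determining limit types in NIP theories (compare the eventual types in \cite[Chapter~2]{Simon}). Here we also need to recognise maximality efficiently.

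\begin{lemma}\label{lem:chains}
Let $h$ be a list.
\begin{itemize}
\item[$(i)$] The length of a chain over $h$ is bounded by a fixed polynomial in the length of $h$.
\item[$(ii)$] Given $\Phi(h)$ and $\tp(h,a,W_1,\ldots,W_m)$, one can decide in polynomial time whether $(a;W_1,\ldots,W_m)$ is a maximal chain.
\item[$(iii)$] If it is, then there is $a'$ with $\tp(h,a')=\tp(h,a)$ and $\Phi(h,a')=\tp(h,a,W_m)$.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$. Let $\bar w$ be variables for a block. Choose $k$ such that no atomic formula $\varphi(\bar u;\bar w)$ shatters $k$ blocks. Each change of type along a chain is witnessed by some atomic $\varphi(\bar c;\bar w)$, where $\bar c$ consists of at most $r$ elements of $K\cup h\cup\{a\}$. There are polynomially many of these, so it suffices to show that none takes alternating truth values on a subsequence of $2k$ blocks. If one did, we could obtain any pattern of $k$ truth values by picking one block from each of the $k$ successive pairs. The blocks picked have the same type as $W_1,\ldots,W_k$. By (H1), $\varphi$ would shatter $W_1,\ldots,W_k$.

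$(ii)$. Being a chain can be read from the two given types. For maximality, use Lemma~\ref{lem:enumerate} to list all types of a block over $(h,a,W_1,\ldots,W_m)$, and check that none of them prolongs the chain.

$(iii)$. By (H1), some automorphism fixing $K\cup h$ takes $W_1,\ldots,W_m$ to blocks $W'_1,\ldots,W'_m$ that form an increasing sequence of terms late for $h$. Let $a'$ be the image of $a$. The image chain is again maximal. Let $W$ be a block of increasing terms with still larger indices, late for $(h,a')$. Then $W'_1\cdots W'_mW$ is an $h$-run, so maximality gives
\[ \Phi(h,a')=\tp(h,a',W)=\tp(h,a',W'_m)=\tp(h,a,W_m).\qedhere \]
\end{proof}

\begin{proposition}\label{prop:nip}
If $A$ is NIP, then there is a plan in \NP.
\end{proposition}
\begin{proof}
Start from the state of the empty list, which is a constant. From a state $\Phi(h)$ allow two kinds of step, both of which depend only on $\Phi(h)$.
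\begin{itemize}
\item A \emph{marked step} leads to $\tp(h,w_1,\ldots,w_{r+1})$, where $w_1,\ldots,w_{r+1}$ is an $h$-run. Here $w_1$ is regarded as a new marked item and $w_2,\ldots,w_{r+1}$ as the block.
\item A \emph{plain step} leads to $\tp(h,a,W_m)$, for any maximal chain $(a;W_1,\ldots,W_m)$ over $h$. Here $a$ is regarded as a new plain item.
\end{itemize}
Let $\N$ consist of the types reachable in this way, with the final block deleted.

Every reachable type is the state of a history. Indeed, suppose $h$ is a history. By (X1), a marked step leads to $\Phi(h,z_i)$ for any sufficiently large $i$. By Lemma~\ref{lem:chains}$(iii)$, a plain step leads to $\Phi(h,a')$ for some $a'$. This gives (N1). A marked step is always possible, giving (N2). Every $a\notin K\cup h$ begins a chain of length one, which extends to a maximal chain by Lemma~\ref{lem:chains}$(i)$. This gives (N3).

Finally, a member of $\N$ with $n$ items is reached in $n$ steps. A marked step is computable in polynomial time. A plain step is certified by the type of its chain, which has polynomial size and can be checked by (H2) and Lemma~\ref{lem:chains}$(ii)$. So $\N$ is in \NP.
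\end{proof}

\section{Random Structures}\label{sec:random}

Consider a signature with arities at most $r$. A \emph{cell} of a structure is a non-empty set of at most $r$ elements. Its \emph{content} is the set of true facts $R(\bar a)$ in which the entries of $\bar a$ make up exactly that cell. Suppose that for each size of cell we are given a non-empty collection of \emph{permitted} contents, closed under renaming of elements. The finite structures in which every cell has permitted content form a \emph{parametric class} \cite{Oberschelp}. Such a class has amalgamation, as new cells can be filled independently. It is therefore the class of finite structures embeddable in a unique homogeneous structure $A$, its Fra\"iss\'e limit, which we call \emph{random}. The bounds of $A$ have size at most $r$. Over any finite subset of $A$, every choice of permitted contents for the cells through one new point is realised in $A$.

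\begin{theorem}[Tetrachotomy, random case]\label{thm:random}
Let $A$ be random. Then every structure interpretable in $A$ satisfies the tetrachotomy.
\end{theorem}
\noindent This will be a consequence of Propositions~\ref{prop:plan} and~\ref{prop:random}.

\begin{examples}
The random graph, the random tournament and the random $k$-uniform hypergraphs are random in this sense. None of them is NIP.
\end{examples}

We separate out the part of a history that can be chosen at will. A \emph{skeleton} is a finite linear order of vertices, each marked or plain, with a \emph{label} on every increasing sequence of at most $r$ vertices that ends in a plain vertex. To describe the possible labels of such a sequence, take $K$ together with one new point for each of its plain vertices and $s$ new points for each of its marked vertices. A label assigns a permitted content to every cell of this set that includes a point from each vertex of the sequence. The set of possible labels is finite and non-empty, and depends only on the kinds of the vertices.

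Every list has a skeleton, with its items as vertices. Conversely, every skeleton is the skeleton of a history. To build one, choose the items in order, using a sufficiently late term for a marked vertex and the extension property of $A$ for a plain one.

A \emph{rule} is a function $g$ from isomorphism types of skeletons with at most $r$ vertices to types of lists with at most $r$ items. There are finitely many rules. A list \emph{obeys} $g$ if each subsequence of at most $r$ items has the type that $g$ assigns to its skeleton. Two lists that obey $g$ and have the same skeleton have the same type. The next lemma is a canonisation argument in the style of \cite{BP}.

\begin{lemma}\label{lem:rule}
There is a rule $g$ such that every skeleton is the skeleton of a history that obeys $g$.
\end{lemma}
\begin{proof}
We use the theorem of Abramson--Harrington and Ne\v{s}et\v{r}il--R\"odl \cite{AH,NR}: for finite linearly ordered structures $F$ and $S$ of a finite relational signature, and any $k$, there is a finite linearly ordered structure $T$ such that every $k$-colouring of the copies of $F$ in $T$ is constant on the copies inside some copy of $S$.

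Regard a skeleton $S$ as an ordered structure, with a relation for the marked vertices and a relation for each label. Let $k$ be the number of types of lists with at most $r$ items. Apply the theorem repeatedly, once for each subskeleton of $S$ with at most $r$ vertices. We obtain $T$ such that, for every $k$-colouring of its sets of at most $r$ vertices, there is a copy of $S$ on which the colour of a set depends only on its isomorphism type. We may assume that $T$ is a skeleton. Indeed, erase the labels on tuples that should have none, and relabel arbitrarily each remaining sequence that does not carry exactly one label, of the proper kind. This changes no copy of $S$.

Take a history with skeleton $T$, and colour each set of at most $r$ items by its type. We find a subsequence with skeleton $S$ that obeys some rule, and this subsequence is a history.

If each rule $g$ failed for some skeleton $S_g$, we could apply the above to a skeleton $S$ containing all the $S_g$. The resulting history would obey some $g$ and have a subsequence with skeleton $S_g$, a contradiction.
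\end{proof}

\begin{proposition}\label{prop:random}
If $A$ is random, then there is a plan in \Ptime.
\end{proposition}
\begin{proof}
Take $g$ from Lemma~\ref{lem:rule}, and let $\N$ be the set of types of lists that obey $g$. It is in \Ptime\ by (H2). A list $h$ that obeys $g$ has the same type as a history that obeys $g$ and has the same skeleton. This gives (N1).

For (N2), add a final marked vertex to the skeleton of $h$, and take a history with this skeleton that obeys $g$. Without its last item, this history has the type of $h$. For (N3), do the same with the skeleton of $(h,a)$, obtaining a history $(h',a')$. Again $\tp(h')=\tp(h)$. The skeleton records the content of every cell through the last item, so $\tp(h',a')=\tp(h,a)$.
\end{proof}

\section{Binary Free Structures}\label{sec:free}

Two distinct elements are \emph{adjacent} if they occur together in a tuple of some relation. A finitely bounded homogeneous structure is \emph{binary free} if its arities are at most two and its bounds can be chosen so that, in each bound, any two distinct elements are adjacent. The second requirement says that its finite substructures have free amalgamation.

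\begin{theorem}[Tetrachotomy, binary free case]\label{thm:free}
Let $A$ be binary free. Then every structure interpretable in $A$ satisfies the tetrachotomy.
\end{theorem}
\noindent This will be a consequence of Propositions~\ref{prop:plan} and~\ref{prop:free}.

\begin{examples}
The Henson graphs, i.e.\ the generic graphs omitting a clique of given size, are binary free. So are the generic oriented graphs omitting finitely many tournaments. On the triangle-free Henson graph, $\wedge$ breaks because a path $u,v,w$ exists and an edge $u,w$ exists, but not both together. Also $\vee$ breaks, because
\[ \forall u_1\forall u_2\forall u_3\exists v\ \bigvee_{i<j}\big(E(v,u_i)\wedge E(v,u_j)\big) \]
is true, and becomes false if only one disjunct is kept. This graph therefore falls in the \Pspace-complete case.
\end{examples}

The method of Section~\ref{sec:random} fails here, because the relations that a late term has to earlier items can prevent us from realising a skeleton. Instead we track, for each element, the finitely many occasions on which its possible relations to future terms become more restricted. This adapts the use of ages of types in the partition theory of these structures, due to Sauer \cite{Sauer} and Zucker \cite{Zucker}.

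\subsection{Profiles and schedules}

A \emph{letter} is a type $\tp(a,z)$, where $z$ is a marked item and $a\notin K\cup z$. The \emph{colour} of $a\notin K$ is the letter $\tp(a,z_i)$, for $z_i$ late for $a$. The colour of an entry of a term $z_i$ depends only on its position in the term. Since $A$ is binary, the type of a finite set together with an increasing sequence of late terms is determined by the type of the set and the colours of its elements.

A \emph{condition} on a finite set $S\supseteq K$ is the type $q$ over $S$ of an element outside $S$. An element of $S$ is adjacent to $q$ if it is adjacent to the realisations of $q$. The \emph{profile} $\rho(q)$ is the set of words $j_1\cdots j_m$ of letters for which some realisation $a$ of $q$ has $\tp(a,z_{i_l})=j_l$ for all $l\leq m$. Here $z_{i_1},\ldots,z_{i_m}$ is an increasing sequence of terms late for $S$. The choice of terms is immaterial, by (X1) and (H1).

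Thus a word is in $\rho(q)$ iff its letters agree with $q$ on the type of $a$ over $K$, and the structure described on $S\cup z_{i_1}\cup\cdots\cup z_{i_m}\cup\{a\}$ contains no bound. Any bound in that structure must consist of $a$ and elements adjacent to $a$, and it meets at most $r$ of the terms. We obtain the following.
\begin{itemize}
\item[(F1)] A word is in $\rho(q)$ iff all its subsequences of length at most $r$ are. So there are finitely many profiles. The profile of $q$ is determined by $q$, the type of $S$ and the colours in $S$, and is computable from these in polynomial time.
\item[(F2)] If $q'$ extends $q$, then $\rho(q')\subseteq\rho(q)$. Call the extension \emph{faithful} if equality holds. For finite $S'\supseteq S$, the \emph{free extension} of $q$ to $S'$, which is adjacent to nothing in $S'\setminus S$, is a condition and is faithful.
\item[(F3)] If the letter $j$ is in $\rho(q)$ and $z_i$ is late for $S$, then adding the requirement $\tp(a,z_i)=j$ to $q$ gives a condition, written $q+j(z_i)$. Its profile is $j^{-1}\rho(q):=\{w: jw\in\rho(q)\}$.
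\end{itemize}

A letter $j$ is \emph{critical} for a profile $\rho$ if $j\in\rho$ and $j^{-1}\rho\neq\rho$. In that case $j^{-1}\rho$ is a profile strictly contained in $\rho$. The following definitions are by recursion on profiles, ordered by inclusion. A \emph{schedule} $\sigma$ for $\rho$ consists of a letter $\sigma(*)$, a schedule $\sigma(\rho')$ for each profile $\rho'\subsetneq\rho$, and a schedule $\sigma(j)$ for $j^{-1}\rho$ for each critical $j$. Each profile has a finite, non-empty set of schedules.

Fix a non-principal ultrafilter on $\mathbb N$, to which ``almost all'' will refer. Let $\sigma$ be a schedule for $\rho$. A condition $q$ \emph{follows} $\sigma$ if it has profile $\rho$ and every faithful extension $q'$ of $q$ satisfies the following.
\begin{itemize}
\item[(a)] Some realisation of $q'$ has colour $\sigma(*)$.
\item[(b)] For each profile $\rho'\subsetneq\rho$, if $q'$ has an extension with profile $\rho'$, then it has one that follows $\sigma(\rho')$.
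\item[(c)] For each critical $j$, there is a faithful extension $q''$ of $q'$ such that $\sigma(j)$ is available at $q''+j(z_i)$ for almost all $i$.
\end{itemize}
Here a schedule is \emph{available} at a condition $p$ if every free extension of $p$ has a faithful extension that follows it. Following a schedule is preserved by faithful extensions. Availability is preserved by free extensions. So is the property of $q''$ in (c): if $p$ is a free extension of $q''$, then $p+j(z_i)$ is a free extension of $q''+j(z_i)$ for all large $i$.

\begin{lemma}\label{lem:schedule}
Every condition has a faithful extension that follows some schedule. At every condition some schedule is available.
\end{lemma}
\begin{proof}
For a given profile, the first statement implies the second. Suppose each schedule $\sigma$ were unavailable at $q$, as witnessed by the free extension to a set $S_\sigma$. The free extension to $\bigcup_\sigma S_\sigma$ has a faithful extension following some $\sigma$, which contradicts the choice of $S_\sigma$.

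We prove the first statement by induction on $\rho=\rho(q)$, using this observation. Let $\Pi_1,\ldots,\Pi_k$ be properties of faithful extensions of $q$. Suppose that each such extension has one of them, and that it has $\Pi_l$ whenever one of its own faithful extensions does. Then there are $l$ and a faithful extension $q_1$ of $q$ such that all faithful extensions of $q_1$ have $\Pi_l$. For otherwise we could extend faithfully so as to lose $\Pi_1$, then $\Pi_2$, and so on, ending with none of them.

We secure the finitely many requirements in (a)--(c) one after another, each time replacing $q$ by a faithful extension. A requirement once secured remains so.

For (a), apply the observation to the properties ``has a realisation of colour $j$''.

For (b), fix $\rho'$. If some faithful extension has no extension with profile $\rho'$, pass to it and choose $\sigma(\rho')$ arbitrarily. Otherwise use the properties ``has an extension that follows $\tau$'', where $\tau$ ranges over the schedules for $\rho'$. By induction, every faithful extension has one of these.

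For (c), fix $j$. Use the properties ``has a faithful extension $q''$ such that $\tau$ is available at $q''+j(z_i)$ for almost all $i$'', where $\tau$ ranges over the schedules for $j^{-1}\rho$. Every faithful extension $q'$ has one of these, with $q''=q'$. Indeed, by induction some schedule is available at $q'+j(z_i)$ for each large $i$, and one of the finitely many schedules serves for almost all $i$.
\end{proof}

\subsection{Regular histories}

For each of the finitely many conditions $p$ on $K$, fix a schedule $\sigma_p$ available at $p$. Let $h=(h_1,\ldots,h_m)$ be a history and let $a\notin K\cup h$. For $0\leq t\leq m$, let $q_t$ be the type of $a$ over $K\cup h_1\cup\cdots\cup h_t$, and put $\rho_t:=\rho(q_t)$. Define $\sigma_0:=\sigma_{q_0}$ and
\[
\sigma_t:=\begin{cases}
\sigma_{t-1} & \mbox{if }\rho_t=\rho_{t-1},\\
\sigma_{t-1}(\rho_t) & \mbox{if $\rho_t\neq\rho_{t-1}$ and $h_t$ is plain},\\
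\sigma_{t-1}(\tp(a,h_t)) & \mbox{if $\rho_t\neq\rho_{t-1}$ and $h_t$ is marked}.
\end{cases}
\]
By (F2) and (F3), $\sigma_t$ is a schedule for $\rho_t$. Call $\sigma_m(*)$ the colour \emph{prescribed} for $a$ after $h$. By (F1), it is computable in polynomial time from $\tp(h,a)$ and the colours in $h$. A history is \emph{regular} if each plain item has the colour prescribed for it after the preceding items.

\begin{lemma}\label{lem:regular}
If $h$ is a regular history and $a\notin K\cup h$, then some regular history has the same type as $(h,a)$.
\end{lemma}
\begin{proof}
Write $(h,a)=(h_1,\ldots,h_{m+1})$. For a plain position $k$ and $t<k$, let $\rho_{k,t}$ and $\sigma_{k,t}$ be the profile and schedule that the definition above gives to $h_k$ at time $t$.

We choose new items $h'_1,\ldots,h'_{m+1}$ in order. After $t$ steps they will form a history of the same type as $(h_1,\ldots,h_t)$, in which each plain $h'_k$ has colour $\sigma_{k,k-1}(*)$. Since $h$ is regular, corresponding elements in the first $m$ positions then have equal colours. The prescribed colours therefore agree too, and the final history is regular.

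Put $H:=K\cup h'_1\cup\cdots\cup h'_t$. We also maintain a finite set $S\supseteq H$ and, for each plain position $k>t$, a condition $p_k$ on $S$, such that:
\begin{itemize}
\item[(I1)] the realisations of $p_k$ are related to $H$ as $h_k$ is to $K\cup h_1\cup\cdots\cup h_t$;
\item[(I2)] $p_k$ follows $\sigma_{k,t}$, and so has profile $\rho_{k,t}$;
\item[(I3)] no element of $S\setminus H$ is adjacent to $p_k$ for two different $k$.
\end{itemize}
To \emph{enlarge} $p_k$ means to replace it by an extension on some $S'\supseteq S$, to replace every other $p_l$ by its free extension to $S'$, and to replace $S$ by $S'$. This preserves (I1) and (I3). For the other $p_l$, it also preserves following a schedule, availability, and the property in (c).

Initially $S=K$ and $p_k$ is the type of $h_k$ over $K$. As $\sigma_{k,0}$ is available at $p_k$, we may enlarge the $p_k$ in turn to achieve (I2). There are two cases for the step from $t$ to $t+1$.

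\smallskip\noindent\emph{The item $h_{t+1}$ is marked.} Put $j_k:=\tp(h_k,h_{t+1})$. Then $j_k\in\rho_{k,t}$ and $\rho_{k,t+1}=j_k^{-1}\rho_{k,t}$. For each $k$ with $j_k$ critical for $\rho_{k,t}$, in turn, use (c) to enlarge $p_k$ faithfully so that $\sigma_{k,t+1}$ is available at $p_k+j_k(z_i)$ for almost all $i$. Now choose one $i$ that works for all these $k$, exceeds the indices used so far, and makes $z_i$ late for $S$. Put $h'_{t+1}:=z_i$. It has the required type over $H$, because the colours agree.

Add $z_i$ to $H$ and $S$, and replace every $p_k$ by $p_k+j_k(z_i)$. If $j_k$ is not critical, this extension is faithful and (I2) persists. If $j_k$ is critical, then $\sigma_{k,t+1}$ is available at $p_k$, and we enlarge these $p_k$ in turn to restore (I2).

\smallskip\noindent\emph{The item $h_{t+1}$ is plain.} Call $b$ a \emph{candidate} if it realises the current $p_{t+1}$ and has colour $\sigma_{t+1,t}(*)$. By (a), candidates exist, and they still exist after any enlargements of the other conditions. For a candidate $b$ and a plain position $k>t+1$, let $p_k^b$ extend $p_k$ by requiring the same relations to $b$ as $h_k$ has to $h_{t+1}$. Using only (I1) and (I3), we show that
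\begin{itemize}
\item[$(\ddagger)$] $p_k^b$ is a condition, with profile $\rho(p_k)\cap\rho_{k,t+1}$.
\end{itemize}
Note that $H\cup\{b\}$ has the same type and colours as $K\cup h_1\cup\cdots\cup h_{t+1}$. So the restriction of $p_k^b$ to $H\cup\{b\}$ is a condition with profile $\rho_{k,t+1}$. Take $w\in\rho(p_k)\cap\rho_{k,t+1}$. Consider the structure that $p_k^b$ and $w$ describe on $S\cup\{b\}$, late terms, and a new point $y$. A bound in it must contain $y$. It must also contain $b$, since $w\in\rho(p_k)$. All its other elements are adjacent to both $y$ and $b$, so by (I3) it avoids $S\setminus H$. This contradicts $w\in\rho_{k,t+1}$. Hence there is no such bound. Taking $w$ empty shows that $p_k^b$ is a condition, and in general we get $w\in\rho(p_k^b)$. The reverse inclusion is (F2), so $(\ddagger)$ holds.

Now treat in turn each plain $k>t+1$ with $\rho_{k,t+1}\neq\rho_{k,t}$. Applying $(\ddagger)$ to a current candidate shows that $p_k$ has an extension with profile $\rho_{k,t+1}$. By (b), we may enlarge $p_k$ so that it follows $\sigma_{k,t+1}$. When this is done, every $p_k$ with $k>t+1$ follows $\sigma_{k,t+1}$. Choose a candidate $b$ afresh and put $h'_{t+1}:=b$. Add $b$ to $H$ and $S$, and replace each remaining $p_k$ by $p_k^b$. By $(\ddagger)$ these last extensions are faithful, so (I1)--(I3) hold for $t+1$.
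\end{proof}

\begin{proposition}\label{prop:free}
If $A$ is binary free, then there is a plan in \Ptime.
\end{proposition}
\begin{proof}
Let $\N$ be the set of types of regular histories. Then (N1) is immediate, (N2) follows by appending a sufficiently late term, and (N3) is Lemma~\ref{lem:regular}.

To test membership, first check by (H2) that the input is the type of a list. Then scan the items in order. Give each plain item its prescribed colour, computed from the earlier colours. At a marked item, check that every earlier element is related to it as that element's colour dictates, and give its entries the fixed colours of the entries of a term. If the part already scanned is the type of a regular history, then by induction the computed colours are those of any such history. A further marked item keeps the type in $\N$ exactly when it passes the check, and a further plain item always does, by (N3). So the input is in $\N$ iff all checks succeed.
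\end{proof}

\begin{corollary}\label{cor:graphs}
Every structure interpretable in a countable homogeneous undirected graph, or in a countable homogeneous tournament, satisfies the tetrachotomy.
\end{corollary}
\begin{proof}
Finite graphs and tournaments fall under Theorem~\ref{thm:nip}. By \cite{LW}, an infinite homogeneous graph is, up to complementation, a disjoint union of cliques of equal size, the random graph, or a Henson graph. Theorems~\ref{thm:nip}, \ref{thm:random} and~\ref{thm:free} apply to these, respectively. By \cite{Lachlan}, an infinite homogeneous tournament is $(\Q;<)$, the dense local order, or the random tournament. The first two are first-order reducts of $(\Q;<)$ expanded by a dense and co-dense subset, which is finitely bounded, homogeneous and NIP. The third is random.
\end{proof}

\section{Further Work}

Our theorems do not address all finitely bounded homogeneous structures. The random partial order, and free amalgamation classes of arity three or more that are not parametric, are natural next places to look for plans. Also, our algorithms use finite tables, such as the initial state, the rule and the schedules, whose existence we prove without computing them. It would be interesting to know whether, for the three classes treated here, one can decide from an interpretation of $B$ which of the four cases holds.

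\end{document}
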